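# The Price of Risk Awareness in Adversarial Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision-maker that operates only once may care more about its worst steps than about its average step. We study uniformly ergodic Markov decision processes with arbitrarily changing losses and bandit feedback. The learner is judged by a risk measure of the losses it incurs and is compared with the best stationary policy in hindsight. We prove that the regret can vanish if and only if the risk measure is a certainty equivalent, which excludes every coherent risk measure except the mean. We then determine what can be guaranteed instead. For a quasi-concave risk measure and a risk budget that some policy meets, the optimal high-probability guarantee is exactly the largest risk of a mixture of distributions that each meet the budget. For $L$-Lipschitz coherent risk measures, the optimal worst-case factor over the best policy is $\Theta(\log L/\log\log L)$. For conditional value-at-risk, the best factor valid at all levels is exactly $2$ with high probability and exactly $e/(e-1)$ in expectation. The additive errors in the high-probability bounds decay as $\tilde{\mathcal O}(\sqrt{\tau|\mathcal S||\mathcal A|/T})$, for $|\mathcal S|$ states, $|\mathcal A|$ actions, mixing time $\tau$ and horizon $T$.

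## 1 INTRODUCTION

An adversarial Markov decision process (A-MDP) [4] models an agent whose dynamics are fixed but whose task keeps changing. The agent follows one trajectory without resets. Under bandit feedback, it sees only the losses that it pays.

Ghasemi et al. [8] argue that such an agent needs guarantees that hold with high probability, since it may get only one run. They give a guarantee of this kind for the total loss, and they close by asking for safety assurances and for an extension to risk-aware MDPs. A bound on the total does not limit how severe the worst steps are, and in a safety-critical task those steps are the main concern.

We take up this question. The learner is evaluated by a risk measure of the empirical distribution of its $T$ losses. For example, conditional value-at-risk (CVaR) at level $\alpha$ is the average of the worst $\alpha T$ losses. This is the adversarial counterpart of the long-run risk criteria used for average-cost MDPs [7, 21].

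The new difficulty is that the best trade-off between frequent small losses and rare large ones depends on losses that have not yet arrived. It persists even with full feedback, and we determine its cost.

**Contribution.** Our upper bounds hold in every known uniformly ergodic MDP under bandit feedback. Our lower bounds need only one state and hold under full feedback. To our knowledge, the following results are new even for multi-armed bandits.

- We characterize the risk measures that admit no-regret learning (Theorem 1).
- We find the exact optimal guarantee under a risk budget for every Lipschitz quasi-concave risk measure (Theorem 2).
- We attain the factor $\mathcal O(\log L/\log\log L)$ for every $L$-Lipschitz coherent risk measure and prove a matching lower bound. For each quasi-concave one, we identify the optimal factor within a multiple of $4$ (Theorem 3).
- We show that high probability costs strictly more than expectation for CVaR, with optimal factors $2$ and $e/(e-1)$ (Theorem 4).

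## 2 RELATED WORK

### 2.1 RISK-NEUTRAL A-MDPS

Even-Dar et al. [4] introduced uniformly ergodic A-MDPs with full feedback. Under bandit feedback, Neu et al. [18] obtained expected regret $\tilde{\mathcal O}(\sqrt T)$ when all stationary probabilities are bounded below. Ghasemi et al. [8] obtained $\tilde{\mathcal O}(T^{2/3})$ with high probability. They combine mirror descent over occupancy measures [22, 3], delayed updates [18] and implicit exploration [17], and our base algorithm is a modification of theirs. For recent progress in the episodic case, see [13]. All of these works evaluate the sum of the losses.

### 2.2 RISK-AWARE LEARNING

Risk criteria have been studied for stochastic bandits [2] and stationary MDPs [6, 20]. For adversarial experts, Even-Dar et al. [5] showed that no-regret learning fails for the Sharpe ratio and a mean-variance criterion. Mannor et al. [15] proved a related impossibility for constraints. The first step of our Theorem 1 generalizes their two-phase constructions.

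We also borrow from online algorithms. The constants $2$ and $e/(e-1)$, and the distributions behind the latter, come from ski rental and its multislope version [9, 14]. The exponential potential in Theorem 3 is due to Aspnes et al. [1], and Kesselheim and Singla [11] combined such potentials with no-regret learners. Kesselheim et al. [10] approximate symmetric norms by Orlicz norms within a logarithmic factor. Our Lemma 1 is in that spirit, but it uses several functions to get below the logarithm.

Table 1: Guarantees on the per-step scale, where $\Psi^*$ is the value of the best policy. Only the dependence on $T$ is shown in the additive terms.

| Reference | Objective | Guarantee | Type |
|---|---|---|---|
| [18] | mean | $\Psi^*+\tilde{\mathcal O}(T^{-1/2})$ | Expected |
| [8] | mean | $\Psi^*+\tilde{\mathcal O}(T^{-1/3})$ | High probability |
| This work | quasi-concave, budget $r$ | $\overline\Psi(r)+\tilde{\mathcal O}(T^{-1/2})$ | High probability |
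| This work | coherent | $\mathcal O(\frac{\log L}{\log\log L})\Psi^*+\tilde{\mathcal O}(T^{-1/2})$ | High probability |
| This work | CVaR | $2\Psi^*+\tilde{\mathcal O}(T^{-1/2})$ | High probability |
| This work | CVaR | $\frac e{e-1}\Psi^*+o(1)$ | Expected |

## 3 BACKGROUND AND PRELIMINARY

### 3.1 MARKOV DECISION PROCESS

The finite state space $\mathcal S$, the finite action space $\mathcal A$, the transition function $\mathcal P$ and the horizon $T\ge2$ are known. Write $\mathcal Z=\mathcal S\times\mathcal A$ and $n=|\mathcal Z|$. As in [8], the MDP is *uniformly ergodic*: there is $\tau\ge1$ such that

$$\|\nu\mathcal P^\pi-\nu'\mathcal P^\pi\|_1\le e^{-1/\tau}\|\nu-\nu'\|_1$$

for all stationary policies $\pi$ and state distributions $\nu,\nu'$.

Loss functions $\ell_1,\dots,\ell_T:\mathcal Z\to[0,1]$ are fixed in advance. At time $t$, the learner visits $z_t=(s_t,a_t)$ and observes the loss $x_t=\ell_t(z_t)$ and the next state.

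### 3.2 OCCUPANCY MEASURE

Let $\Delta$ be the polytope of distributions $\rho$ on $\mathcal Z$ satisfying $\sum_a\rho(s,a)=\sum_z\rho(z)\mathcal P(s|z)$ for all $s$. Each $\rho\in\Delta$ is the stationary state-action law of the policy $\pi^\rho(a|s)\propto\rho(s,a)$, taken to be uniform at states of zero mass. With $\delta_x$ the point mass at $x$, the loss distributions of the learner and of $\rho$ are

$$\hat F=\frac1T\sum_{t=1}^T\delta_{x_t},\qquad F^\rho=\frac1T\sum_{t=1}^T\sum_{z}\rho(z)\,\delta_{\ell_t(z)}.$$

### 3.3 RISK MEASURE

Let $\mathcal D$ be the set of distributions on $[0,1]$, and write $\langle u,F\rangle=\int u\,dF$. Let $\mathcal U$ be the set of $1$-Lipschitz functions from $[0,1]$ to $[0,1]$. The set $\mathcal D$ is compact in the Wasserstein distance

$$W(F,G)=\max_{u\in\mathcal U}\langle u,F-G\rangle=\int_0^1|F([0,x])-G([0,x])|\,dx.$$

**Definition 1.** *A risk measure is a $W$-continuous map $\Psi:\mathcal D\to[0,1]$ that is monotone under stochastic dominance and satisfies $\Psi(\delta_x)=x$. It is*

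- *$L$-Lipschitz if $|\Psi(F)-\Psi(G)|\le L\,W(F,G)$;*
- *quasi-concave if every set $\{F:\Psi(F)\ge r\}$ is closed under mixtures;*
- *coherent if it extends to a law-invariant, monotone, subadditive, positively homogeneous and translation-equivariant functional of bounded random variables on an atomless space;*
- *a certainty equivalent if $\Psi(F)=u^{-1}(\langle u,F\rangle)$ for a continuous, strictly increasing $u$.*

The main example is [19]

$$\mathrm{CVaR}_\alpha(F)=\min_{\theta\ge0}\Big\{\theta+\frac1\alpha\int(x-\theta)_+\,dF(x)\Big\}.\tag{1}$$

It is coherent, concave in $F$ and $1/\alpha$-Lipschitz. Weighted averages of CVaRs, called spectral risk measures, are also coherent and concave.

Let $\Psi^*=\min_{\rho\in\Delta}\Psi(F^\rho)$. We call $\Psi(\hat F)$ the *random risk* of the learner.

**Definition 2.** *A factor $c$ is attainable with high probability if, in every uniformly ergodic MDP, some learner has $\Psi(\hat F)\le c\Psi^*+o(1)$ with probability $1-o(1)$. It is attainable in expectation if instead $\mathbb E\Psi(\hat F)\le c\Psi^*+o(1)$. The limits are as $T\to\infty$, uniformly over loss sequences.*

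No-regret learning is the case $c=1$.

## 4 RELATIVE-ENTROPY POLICY SEARCH WITH ADAPTIVE DISUTILITY

All our learners are instances of Algorithm 1. A *disutility rule* chooses a function $u_t:[0,1]\to[0,1]$ from the observations up to time $t-N$ and an optional random seed. The algorithm then minimizes the surrogate losses $c_t=u_t\circ\ell_t$. Given $\delta\in(0,1)$, set

$$N=1+\lceil\tau\log T\rceil,\quad\Lambda=\log\frac{2nT^2}\delta,\quad\eta=\sqrt{\frac\Lambda{NnT}},\quad\gamma=N\eta.$$

### 4.1 ESTIMATING THE DISUTILITY

Let $\mathcal F_t$ be generated by the seed and $z_1,\dots,z_t$, and by the seed alone if $t\le0$. The occupancy measure $\rho_t$ used at time $t$ is $\mathcal F_{t-N}$-measurable. Hence the learner can compute $\mu_t(z)=\Pr(z_t=z\mid\mathcal F_{t-N})$ from $\mathcal P$. We use the estimator

$$\hat c_t(z)=\frac{u_t(x_t)\,\mathbb I\{z_t=z\}}{\max\{\mu_t(z),\rho_t(z)\}+\gamma}.\tag{2}$$

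It differs from that of [8] by the maximum, which ensures $\langle\rho_t,\hat c_t\rangle\le1$.

### 4.2 POLICY UPDATE VIA OMD

For each $z$, choose a maximizer of $\rho(z)$ over $\Delta$, and let $\rho^\circ$ be the average of these $n$ points. Let $\Delta_\zeta=(1-\zeta)\Delta+\zeta\rho^\circ$, where $\zeta\in[1/T,1)$. We take $\zeta=1/T$ except in Appendix D. With $D$ the Kullback–Leibler divergence, the online mirror descent (OMD) update is

$$\rho_{t+N}=\arg\min_{\rho\in\Delta_\zeta}\{\eta\langle\rho,\hat c_t\rangle+D(\rho\|\rho_{t+N-1})\}.\tag{3}$$

> **Algorithm 1** Relative-Entropy Policy Search with Adaptive Disutility
>
> **Input:** the MDP, $T$, $\delta$, $\zeta$ and a disutility rule.
>
> Set $\rho_1=\dots=\rho_N=\rho^\circ$. For $t=1,\dots,T$:
> 1. Obtain $u_t$ from the rule.
> 2. Draw $a_t\sim\pi^{\rho_t}(\cdot|s_t)$, and observe $x_t$ and $s_{t+1}$.
> 3. Form $\hat c_t$ by (2) and $\rho_{t+N}$ by (3).

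**Proposition 1.** *Let $\varepsilon=\zeta+19\sqrt{Nn\Lambda/T}$. For any disutility rule, with probability at least $1-\delta$, all intervals $I\subseteq\{1,\dots,T\}$ and all $\rho\in\Delta$ satisfy*

$$\frac1T\sum_{t\in I}\big(u_t(x_t)-\langle\rho,u_t\circ\ell_t\rangle\big)\le\varepsilon.\tag{4}$$

The proof is in Appendix B. With $u_t(x)=x$, this gives the $\tilde{\mathcal O}(\sqrt T)$ high-probability regret asked for in [8], but we use it only as a tool. Below we assume $\varepsilon\le1$, since the upper bounds are otherwise trivial. Then $N/T\le\varepsilon/19$.

## 5 RISK ANALYSIS

Upper bounds are proved on the event (4). Lower bounds use random losses, from which a fixed sequence follows by averaging. They also use Lemma 3 of Appendix A, which replaces sampled losses by their distributions at a cost of $o(1)$.

### 5.1 WHEN THE REGRET CAN VANISH

**Theorem 1.** *For a risk measure $\Psi$, the following are equivalent.*

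*(a) $\Psi$ is a certainty equivalent.*

*(b) The factor $1$ is attainable with high probability.*

*(c) With one state and two actions, some learner has $\mathbb E\Psi(\hat F)\le\Psi^*+o(1)$ uniformly over loss sequences.*

**Remark 1.** *By Nagumo's theorem [16], the translation-equivariant certainty equivalents are the mean and the entropic risks $\beta^{-1}\log\int e^{\beta x}dF$. Only the mean is coherent.*

*Proof of Theorem 1.* Given (a), scale $u$ to have range $[0,1]$, and take $u_t=u$ and $\delta=1/T$. Then (b) follows from (4) and the uniform continuity of $u^{-1}$. Since $\Psi$ is bounded, (b) implies (c). Now assume (c).

Fix a finite set $X\subset[0,1]$ containing $0$ and $1$. Let $V$ be the space of signed measures on $X$ with total mass zero. Call $v\in V$ *rising* if $\Psi(F+hv)>\Psi(F)$ for some $h>0$ and some $F$ such that $F$ and $F+hv$ are distributions on $X$.

*Step 1: $v$ and $-v$ cannot both be rising.* Suppose they are. Scale $v$ so that $v=F_1-F_0$ for distributions with disjoint supports. On a segment witnessing that $v$ is rising, let $P$ be the last point where $\Psi$ is at most its initial value. Define $P'$ in the same way for $-v$. For some $\lambda\in(0,1)$,

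$$\Psi(P+hv)>\Psi(P)\quad\text{and}\quad\Psi(P'-hv)>\Psi(P')\qquad\text{for all }h\in(0,\lambda].$$

Since $P+\lambda v\ge0$, we can write $P=\lambda F_0+(1-\lambda)G$ with $G\in\mathcal D$. Likewise $P'=\lambda F_1+(1-\lambda)G'$.

For the first $\lfloor\lambda T\rfloor$ rounds, give action $i\in\{0,1\}$ independent losses from $F_i$. Afterwards, give both actions losses from $G$ in one scenario and from $G'$ in the other. Let $hT$ count the plays of action $1$ in the first part. Its law is the same in both scenarios. Compare with action $0$ in the first scenario and action $1$ in the second. The two expected regrets sum to at least

$$\mathbb E\big[\Psi(P+hv)-\Psi(P)+\Psi(P'-(\lambda-h)v)-\Psi(P')\big]-o(1).$$

The bracket is continuous and positive on $[0,\lambda]$, which contradicts (c).

*Step 2: the non-rising directions form a half-space.* Let $C$ be the cone of non-rising directions. By continuity, it suffices to test segments in the relative interior of the simplex. Hence rising is an open condition, and $C$ is closed. An interior segment in direction $v+v'$ can be replaced by a staircase of short steps along $v$ and $v'$, so $C$ is convex.

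The direction $\delta_y-\delta_x$ is rising for $y>x$. Thus $C\ne V$, and $C$ lies in a half-space $\{v:\langle u,v\rangle\le0\}$. Step 1 gives $C\cup(-C)=V$, so $C$ equals this half-space. The function $u$ is strictly increasing, and we normalize it by $u(0)=0$ and $u(1)=1$.

A rising direction stays rising when $X$ grows. Hence the functions obtained from different sets $X$ agree, and they define $u$ on $[0,1]$. With $\varphi(p)=\Psi(\mathrm{Ber}(p))$, we get $\Psi(F)=\varphi(\langle u,F\rangle)$ for every finitely supported $F$.

*Step 3: $u$ is continuous.* Otherwise there are $x_k\to x$ with $u(x_k)\to b\ne a=u(x)$. Continuity of $\Psi$ at $\lambda\delta_x+(1-\lambda)\mathrm{Ber}(p)$ gives

$$\varphi(\lambda a+(1-\lambda)p)=\varphi(\lambda b+(1-\lambda)p)\qquad\text{for all }\lambda,p\in[0,1].$$

Every point of $(0,1)$ lies strictly between two such arguments, so the monotone function $\varphi$ is locally constant there. This is impossible, because $\varphi$ is continuous with $\varphi(0)=0$ and $\varphi(1)=1$. Finally $\varphi(u(x))=x$, and (a) follows by density. ∎

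### 5.2 BOUND ON THE RANDOM RISK UNDER A BUDGET

Suppose that a safety specification sets a risk budget $r\in[0,1]$, and that some unknown policy meets it. Define the *mixture envelope*

$$\overline\Psi(r)=\sup\Big\{\Psi\Big(\sum_{i=1}^k\lambda_iF_i\Big):k\ge1,\ \lambda_i>0,\ \sum_i\lambda_i=1,\ \Psi(F_i)\le r\text{ for all }i\Big\}.$$

**Theorem 2.** *(i) Let $\Psi$ be $L$-Lipschitz and quasi-concave. For each $r$ there is a fixed disutility such that, whenever $\Psi^*\le r$, with probability at least $1-\delta$,*

$$\Psi(\hat F)\le\overline\Psi(r)+2L\varepsilon.$$

*(ii) For every risk measure $\Psi$, budget $r$ and $\xi>0$, there are a one-state MDP and $p_0>0$ with the following property. For all large $T$ and every learner, some loss sequence has $\Psi^*\le r$ and*

$$\Pr\big(\Psi(\hat F)\ge\overline\Psi(r)-\xi\big)\ge p_0.$$

**Remark 2.** *Since $p_0$ does not depend on $T$, every factor attainable with high probability is at least*

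$$\kappa(\Psi):=\sup_{0<r\le1}\overline\Psi(r)/r.$$

*Proof of Theorem 2.* (i) Let $K$ be the closed convex hull of $\{\Psi\le r\}$, so that $\Psi\le\overline\Psi(r)$ on $K$. The set $H=\{\Psi\ge\overline\Psi(r)+2L\varepsilon\}$ is convex and compact, and $W(F,G)\ge2\varepsilon$ for $F\in H$ and $G\in K$. The set $\mathcal U$ is also convex and compact. By the minimax theorem, one $u\in\mathcal U$ has $\langle u,F-G\rangle\ge2\varepsilon$ for all such pairs. If $H$ is empty, take any $u$. In either case,

$$\Psi(G)\le r\ \text{ and }\ \langle u,F-G\rangle\le\varepsilon\quad\Longrightarrow\quad\Psi(F)\le\overline\Psi(r)+2L\varepsilon.\tag{5}$$

Take $u_t=u$ and apply (4).

(ii) Choose an admissible mixture with risk above $\overline\Psi(r)-\xi/4$. Round each $F_i$ down to a fine grid and mix in a little of $\delta_0$. This gives $F_i'$ with $\Psi(\sum_i\lambda_iF_i')>\overline\Psi(r)-\xi/2$. Draw a table of independent losses $y_{t,i}\sim F_i'$. By the law of large numbers, with probability $1-o(1)$ the empirical law of every column $i$ is stochastically dominated by $F_i$, and so has risk at most $r$.

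Use $k$ actions, and split time into $m$ nonempty epochs of length at most $2T/m$. Action $i$ has loss $y_{t,i}$ while it is *open* and loss $1$ once it is *closed*. Consider first an adaptive adversary. At the start of each epoch, it closes every action $i$ that has been played at least $\lambda_iT$ times.

Fewer than $T$ plays precede the last epoch, so some action is never closed. Hence $\Psi^*\le r$ with probability $1-o(1)$. Let $b_iT$ count the plays of $i$ while it is open, so that $b_i\le\lambda_i+2/m$. By Lemma 3, the expected distance from $\hat F$ to

$$\sum_ib_iF_i'+\Big(1-\sum_ib_i\Big)\delta_1$$

is $o(1)$. Moving the excess masses $(b_i-\lambda_i)_+$ to the point $1$ changes this law by at most $2k/m$ in $W$. The result stochastically dominates $\sum_i\lambda_iF_i'$. So for a large fixed $m$ and all large $T$, the event $\{\Psi^*\le r,\ \Psi(\hat F)\ge\overline\Psi(r)-\xi\}$ has probability at least $1/2$.

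There are at most $(m+1)^k$ closing schedules. When the adaptive adversary produces a given schedule, the run coincides with the run against that schedule fixed in advance, for the same table and the same randomness of the learner. Some fixed schedule therefore gives the event probability at least $p_0=\frac12(m+1)^{-k}$. Averaging over the table completes the proof. ∎

### 5.3 BOUND ON THE RANDOM RISK FOR COHERENT MEASURES

We now drop both the budget and quasi-concavity.

**Theorem 3.** *There are universal constants $C,C'>0$ such that the following hold for all $L\ge16$.*

*(i) For every $L$-Lipschitz coherent $\Psi$, some disutility rule gives, with probability at least $1-\delta$,*

$$\Psi(\hat F)\le C\frac{\log L}{\log\log L}\,(\Psi^*+L\varepsilon).$$

*(ii) For some $L$-Lipschitz spectral $\Psi$, no factor below $C'\log L/\log\log L$ is attainable with high probability.*

*(iii) For every $L$-Lipschitz coherent quasi-concave $\Psi$, the optimal high-probability factor lies between $\kappa(\Psi)$ and $4\kappa(\Psi)$.*

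*Proof of Theorem 3.* (i) The main step replaces $\Psi$ by a few linear tests. It is proved in Appendix C.

**Lemma 1** (Linear tests)**.** *Let $d=1+\lfloor\log_2L\rfloor$ and $r>0$. There are $f_0,\dots,f_d:[0,1]\to[0,L/r]$, vanishing at $0$, such that:*

*(a) if $\Psi(F)\le r$, then $\langle f_j,F\rangle\le1$ for all $j$;*

*(b) if $M\ge1$ and $\langle f_j,F\rangle\le M$ for all $j$, then $\Psi(F)=\mathcal O\big(r(Md^{5/6}+d/\log d)\big)$.*

The rule runs in phases. The first has budget $r=2L\varepsilon$, and each later phase doubles the budget. In a phase starting at $t_0$, take the tests for its budget and define

$$Y_j(t)=\frac1T\sum_{t_0\le t'\le t}f_j(x_{t'}),\qquad\Phi(t)=\sum_{j=0}^de^{Y_j(t)/4},\qquad u_t=\frac r{4(d+1)L}\sum_{j=0}^de^{Y_j(t-N)/4}f_j.$$

The next phase starts at the first $t$ with $\Phi(t-N)>4(d+1)$. Thus $u_t$ takes values in $[0,1]$.

In $N$ rounds, $Y_j$ grows by at most $NL/(rT)\le1$. Therefore

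$$e^{Y_j(t)/4}-e^{Y_j(t-1)/4}\le e^{Y_j(t-N)/4}\,\frac{f_j(x_t)}{2T}.$$

Suppose $r\ge\Psi^*=\Psi(F^\rho)$. Sum over $j$ and over the phase up to any round $t_1$ in it. Using (4), the monotonicity of $Y_j$ and Lemma 1(a),

$$\Phi(t_1)-(d+1)\le\frac12\sum_je^{Y_j(t_1)/4}\langle f_j,F^\rho\rangle+\frac{2(d+1)L\varepsilon}r\le\frac{\Phi(t_1)}2+(d+1).$$

So $\Phi(t_1)\le4(d+1)$, and this phase is the last one. The budgets therefore sum to at most $4\Psi^*+2L\varepsilon$.

At the end of any phase, $Y_j\le M:=4\log(4d+4)+1$ for all $j$. Replace the losses outside that phase by zero. By Lemma 1(b), the resulting distribution has risk $\mathcal O(rd/\log d)$. The loss at a uniformly random time is the sum of these padded variables, so subadditivity proves (i).

(ii) For $k\ge2$, let $\Psi=\sum_{j=1}^kw_j\mathrm{CVaR}_{\alpha_j}$, where $\alpha_j=(k+2)^{-2j}$, $w_j\propto(k+2)^{-j}$ and $\sum_jw_j=1$. This measure is $(k+2)^{2k}$-Lipschitz. Let $F_j$ put mass $k\alpha_j$ at $w_k/w_j$ and the rest at $0$. Then

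$$\Psi(F_j)=w_k\sum_i\frac{w_i}{w_j}\min\Big\{1,\frac{k\alpha_j}{\alpha_i}\Big\}\le w_k\Big(1+(k+1)\sum_{l\ge1}(k+2)^{-l}\Big)=2w_k.$$

The uniform mixture of the $F_j$ has mass $\alpha_j$ at $w_k/w_j$ for each $j$, so its risk is at least $kw_k$. Hence $\kappa(\Psi)\ge k/2$. Take the largest $k$ with $(k+2)^{2k}\le L$ and apply Remark 2. For $L<256$, the mean proves the claim, since $\kappa\ge1$.

(iii) The lower bound is Remark 2. For the upper bound, use phases with budgets $r=L\varepsilon,2L\varepsilon,4L\varepsilon,\dots$, each with the disutility of (5) for $\min\{r,1\}$. Start a new phase at time $t$ if the losses of the current phase up to $t-N$, padded with zeros, have risk above $\kappa r+2L\varepsilon$.

Padding does not increase the comparator's risk. So by (4) and (5), a phase with $r\ge\Psi^*$ is the last one. Each phase contributes at most $\kappa r+3L\varepsilon$, and there are at most $2+\log_2(1/\varepsilon)$ phases. Subadditivity gives $\Psi(\hat F)\le4\kappa\Psi^*+\mathcal O(L\varepsilon(\kappa+\log(1/\varepsilon)))$. ∎

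### 5.4 RANDOM VERSUS EXPECTED RISK FOR CVAR

For CVaR the rule is explicit. It sets the threshold in (1) equal to the excess loss paid so far:

$$u_t(x)=(x-\theta_t)_+,\qquad\theta_t=\frac1{\alpha T}\sum_{t'\le t-N}u_{t'}(x_{t'}).\tag{6}$$

**Theorem 4.** *Let $\Psi=\mathrm{CVaR}_\alpha$ with $\alpha\in(0,1)$.*

*(i) Under rule (6), $\Psi(\hat F)\le2\Psi^*+3\varepsilon/\alpha$ with probability at least $1-\delta$. No factor below $2-\alpha$ is attainable with high probability.*

*(ii) The factor $e/(e-1)$ is attainable in expectation. For $\alpha\le1/e$, no factor below $\frac e{e-1}(1-\alpha-\alpha\log\frac1\alpha)$ is.*

**Remark 3.** *Letting $\alpha\to0$ shows that neither constant can be improved uniformly over levels. For every $\alpha\le0.4$, we have $2-\alpha>e/(e-1)$, so the two types of guarantee are separated at that level.*

*Proof of Theorem 4.* Let $B=\frac1{\alpha T}\sum_{t\le T}u_t(x_t)$. Since $\theta_t\le B$ for all $t$, choosing $\theta=B$ in (1) gives $\Psi(\hat F)\le2B$.

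Let $\rho$ and $\theta^*$ attain $\Psi^*$ in (1). Let $t_0$ be the first time with $\theta_{t_0}\ge\theta^*$, or $T+1$ if there is none. The rounds before $t_0$ contribute at most $\theta^*+N/(\alpha T)$ to $B$. From $t_0$ on, $u_t(x)\le(x-\theta^*)_+$. By (4), these later rounds contribute at most $\Psi^*-\theta^*+\varepsilon/\alpha$. This proves the upper bound in (i).

Both $\delta_r$ and $\mathrm{Ber}(\alpha r)$ have risk $r$. Their mixture with weights $\alpha$ and $1-\alpha$ has risk $r+(1-\alpha)r(1-r)$. Letting $r\to0$ gives $\kappa(\Psi)\ge2-\alpha$, and Remark 2 completes (i). Part (ii) is proved in Appendix D. ∎

## 6 CONCLUSION AND FUTURE WORK

In A-MDPs with a long-run risk criterion, no-regret learning is possible exactly for certainty equivalents. Beyond them, we found the optimal budgeted guarantee for quasi-concave measures, the optimal worst-case order for coherent measures, and the optimal constants for CVaR. In each case, dynamics and bandit feedback affect only the vanishing term.

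Several questions remain. At a fixed level $\alpha$, we locate the high-probability CVaR factor only within $[2-\alpha,2]$. The optimal factor in expectation for general coherent measures is open. The disutilities in Theorems 2 and 3 come from minimax arguments, and we do not claim that they are efficiently computable. Finally, we assumed known dynamics and did not treat nested risk measures.

## REFERENCES

[1] ASPNES, J., AZAR, Y., FIAT, A., PLOTKIN, S., AND WAARTS, O. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *Journal of the ACM 44* (1997).

[2] CASSEL, A., MANNOR, S., AND ZEEVI, A. A general approach to multi-armed bandits under risk criteria. In *COLT* (2018).

[3] DICK, T., GYÖRGY, A., AND SZEPESVÁRI, C. Online learning in Markov decision processes with changing cost sequences. In *ICML* (2014).

[4] EVEN-DAR, E., KAKADE, S. M., AND MANSOUR, Y. Online Markov decision processes. *Mathematics of Operations Research 34* (2009).

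[5] EVEN-DAR, E., KEARNS, M., AND WORTMAN, J. Risk-sensitive online learning. In *ALT* (2006).

[6] FEI, Y., YANG, Z., CHEN, Y., WANG, Z., AND XIE, Q. Risk-sensitive reinforcement learning: Near-optimal risk-sample tradeoff in regret. In *NeurIPS* (2020).

[7] FILAR, J. A., KALLENBERG, L. C. M., AND LEE, H.-M. Variance-penalized Markov decision processes. *Mathematics of Operations Research 14* (1989).

[8] GHASEMI, M., HASHEMI, A., VIKALO, H., AND TOPCU, U. No-regret learning with high-probability in adversarial Markov decision processes. In *UAI* (2021).

[9] KARLIN, A. R., MANASSE, M. S., MCGEOCH, L. A., AND OWICKI, S. Competitive randomized algorithms for nonuniform problems. *Algorithmica 11* (1994).

[10] KESSELHEIM, T., MOLINARO, M., AND SINGLA, S. Supermodular approximation of norms and applications. In *STOC* (2024).

[11] KESSELHEIM, T., AND SINGLA, S. Online learning with vector costs and bandits with knapsacks. In *COLT* (2020).

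[12] KUSUOKA, S. On law invariant coherent risk measures. *Advances in Mathematical Economics 3* (2001).

[13] LI, M., AND TSUCHIYA, T. Minimax optimal regret bound for adversarial MDPs with unknown transitions. *arXiv:2611.36511* (2026).

[14] LOTKER, Z., PATT-SHAMIR, B., AND RAWITZ, D. Rent, lease, or buy: Randomized algorithms for multislope ski rental. *SIAM Journal on Discrete Mathematics 26* (2012).

[15] MANNOR, S., TSITSIKLIS, J. N., AND YU, J. Y. Online learning with sample path constraints. *JMLR 10* (2009).

[16] NAGUMO, M. Über eine Klasse der Mittelwerte. *Japanese Journal of Mathematics 7* (1930).

[17] NEU, G. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *NeurIPS* (2015).

[18] NEU, G., GYÖRGY, A., SZEPESVÁRI, C., AND ANTOS, A. Online Markov decision processes under bandit feedback. *IEEE Transactions on Automatic Control 59* (2014).

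[19] ROCKAFELLAR, R. T., AND URYASEV, S. Optimization of conditional value-at-risk. *Journal of Risk 2* (2000).

[20] RUSZCZYŃSKI, A., AND ZHANG, T. Reinforcement learning with Markov risk measures and multipattern risk approximation. *arXiv:2605.00654* (2026).

[21] XIA, L., ZHANG, L., AND GLYNN, P. W. Risk-sensitive Markov decision processes with long-run CVaR criterion. *Production and Operations Management 32* (2023).

[22] ZIMIN, A., AND NEU, G. Online learning in episodic Markovian decision processes by relative entropy policy search. In *NeurIPS* (2013).

## A INTERMEDIATE LEMMAS

Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-N}]$.

**Lemma 2.** *If each $X_t$ is $\mathcal F_t$-measurable and $\mathbb E_te^{X_t}\le1$, then $\Pr(\sum_{t\in I}X_t>N\Lambda)\le e^{-\Lambda}$ for any fixed interval $I$.*

*Proof.* Let $S_j$ be the sum over $t\in I$ with $t\equiv j\pmod N$. Iterated conditioning gives $\mathbb Ee^{S_j}\le1$. By convexity, $\mathbb E\exp(\frac1N\sum_jS_j)\le1$. Apply Markov's inequality. ∎

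**Lemma 3.** *In a one-state MDP, suppose that $x_t$ has conditional law $G_t$ given the past and $a_t$. Let $\bar F=\frac1T\sum_tG_t$. Then $\mathbb EW(\hat F,\bar F)\le T^{-1/2}$, and $\mathbb E|\Psi(\hat F)-\Psi(\bar F)|=o(1)$ uniformly over learners.*

*Proof.* At each point, the difference of the two distribution functions is an average of $T$ martingale differences bounded by $1$. Its second moment is at most $1/T$. Integrate over $[0,1]$, and use the uniform continuity of $\Psi$. ∎

The lemma applies in particular to a comparator that always plays one action.

## B PROOF OF PROPOSITION 1

Let $\Xi=\sqrt{Nn\Lambda T}=\Lambda/\eta=\gamma nT$. We may assume $Nn\Lambda\le T$, so $Nn\Lambda\le\Xi$. Define

$$w_t=\hat c_t(z_t),\qquad h_t=\|\sqrt{\rho_{t+N}}-\sqrt{\rho_{t+N-1}}\|_2,$$

with $w_t=h_t=0$ for $t\le0$. By (2), $w_t\gamma\le1$ and $w_t\rho_t(z_t)\le1$.

**Stability.** Write $p=\rho_{t+N-1}$ and $p'=\rho_{t+N}$. All points of $\Delta_\zeta$ have the same support. First-order optimality in (3) gives, for $q\in\Delta_\zeta$,

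$$\eta\langle p'-q,\hat c_t\rangle\le D(q\|p)-D(q\|p')-D(p'\|p).\tag{7}$$

Take $q=p$, and use $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$ and $a-b\le2\sqrt a(\sqrt a-\sqrt b)$. This gives $4h_t^2\le2\eta w_t\sqrt{p(z_t)}\,h_t$. We claim that

$$h_t\le\eta\sqrt{w_t}.\tag{8}$$

If this holds at earlier times, then $\sqrt{p(z_t)}\le\sqrt{\rho_t(z_t)}+N\eta/\sqrt\gamma=\sqrt{\rho_t(z_t)}+\sqrt\gamma$. Hence $\sqrt{w_tp(z_t)}\le2$, which proves (8) by induction.

**Tracking.** Fix $t\ge N$. For $t-N<j\le t$, let $\nu_j$ be the law of $s_j$ given $\mathcal F_{t-N}$, and let $\bar\nu_j$ be the state marginal of $\rho_j$. The policies at these times are $\mathcal F_{t-N}$-measurable. Uniform ergodicity gives, for $j<t$,

$$\|\nu_{j+1}-\bar\nu_{j+1}\|_1\le e^{-1/\tau}\|\nu_j-\bar\nu_j\|_1+\|\rho_{j+1}-\rho_j\|_1.$$

Also $\|\mu_t-\rho_t\|_1=\|\nu_t-\bar\nu_t\|_1$ and $\|\rho_{j+1}-\rho_j\|_1\le2h_{j+1-N}$. Unrolling $N-1$ steps yields

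$$\|\mu_t-\rho_t\|_1\le\frac2T+2\eta\sum_{j=t-2N+2}^{t-N}\sqrt{w_j}\le\frac2T+2\sqrt\gamma.\tag{9}$$

**Concentration.** If $\mu_t(z)>0$, put $y=\gamma c_t(z)/\mu_t(z)$. On $\{z_t=z\}$ we have $\gamma\hat c_t(z)\le y/(1+y)\le\log(1+y)$. Thus $\mathbb E_te^{\gamma\hat c_t(z)}\le e^{\gamma c_t(z)}$ for every $z$, as in [17].

Next, $Q_t=c_t(z_t)-\langle\rho_t,\hat c_t\rangle$ lies in $[0,1]$, so $\mathbb E_te^{Q_t}\le e^{2\mathbb E_tQ_t}$. By (2),

$$\mathbb E_tQ_t\le\sum_z\big(\max\{\mu_t(z),\rho_t(z)\}+\gamma-\rho_t(z)\big)\le\|\mu_t-\rho_t\|_1+\gamma n.$$

By Lemma 2 and a union bound, with probability at least $1-\delta$, for all $I$ and $z$,

$$\sum_{t\in I}(\hat c_t(z)-c_t(z))\le\Xi,\qquad\sum_{t=1}^TQ_t\le2\sum_{t=1}^T\|\mu_t-\rho_t\|_1+3\Xi.\tag{10}$$

Summing the first inequality over $z$ gives $\gamma\sum_tw_t\le\Xi+Nn\Lambda\le2\Xi$. Then (9) and $2\sqrt w\le1+w$ give

$$\sum_t\|\mu_t-\rho_t\|_1\le2N+\gamma\sum_t(1+w_t)\le5\Xi.$$

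**Decomposition.** For $q=(1-\zeta)\rho+\zeta\rho^\circ$,

$$c_t(z_t)-\langle q,c_t\rangle=\underbrace{Q_t}_{\rm I}+\underbrace{\langle\rho_t-\rho_{t+N},\hat c_t\rangle}_{\rm II}+\underbrace{\langle\rho_{t+N}-q,\hat c_t\rangle}_{\rm III}+\underbrace{\langle q,\hat c_t-c_t\rangle}_{\rm IV}.$$

We sum each term over the interval.

- Term I is nonnegative, so it contributes at most $13\Xi$ by (10).
- By (8), term II is at most $2w_t\sqrt{\rho_t(z_t)}\sum_{j=t-N+1}^th_j\le\eta\sum_{j=t-N+1}^t(w_t+w_j)$. It contributes at most $2\gamma\sum_tw_t\le4\Xi$.
- Every $p\in\Delta_\zeta$ satisfies $p\ge\zeta q/n$, so $D(q\|p)\le\log(nT)\le\Lambda$. By telescoping (7), term III contributes at most $\Xi$.
- Term IV contributes at most $\Xi$ by (10).

Finally, $\langle q,c_t\rangle\le\langle\rho,c_t\rangle+\zeta$. ∎

## C PROOF OF LEMMA 1

We apply $\Psi$ to bounded nonnegative random variables. Kusuoka's theorem [12] states that a law-invariant coherent risk measure with the Fatou property is a supremum of mixtures of CVaRs. Here that property follows from continuity. By (1),

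$$\mathbb Eg(X)\le\mathbb Eg(Y)\text{ for all nondecreasing convex }g\text{ with }g(0)=0\quad\Longrightarrow\quad\Psi(X)\le\Psi(Y).\tag{11}$$

For such $g$, the ratio $g(x)/x$ is nondecreasing. This gives two comparisons.

- (U) If $X\le x$ and $\mathbb EX\le xp$, then $\mathbb Eg(X)\le pg(x)$.
- (D) If $X\in\{0\}\cup[x,\infty)$ and $\mathbb EX\ge xp$, then $\mathbb Eg(X)\ge pg(x)$.

Let $\varphi(p)=\Psi(\mathrm{Ber}(p))$. By (11), $\varphi(p)/p$ is nonincreasing. It lies in $[1,L]$, because $\varphi(1)=1$ and $\Psi$ is $L$-Lipschitz.

Consider the indices $i\ge1$ with $2^i\le1/r$. Let $p_i$ be the largest solution of $2^i\varphi(p_i)=1$, and put $\sigma_i=1/(2^ip_i)=\varphi(p_i)/p_i$. Then $\sigma_i\in[1,L]$ is nondecreasing in $i$, and $p_i\le2^{-i}$. Partition the indices into the *groups*

$$I_j=\{i:2^{j-1}\le\sigma_i<2^j\},\qquad j=1,\dots,d.$$

Let $X$ be a loss divided by $r$. Let $\underline X$ be $X$ rounded down to $\{0,2,4,8,\dots\}$, so that $\Psi(X)\le2+2\Psi(\underline X)$. Define the *weights* $y_i=\Pr(\underline X=2^i)/p_i$. For a set $J$ of indices, put $y(J)=\sum_{i\in J}y_i$ and $X_J=\sum_{i\in J}2^i\,\mathbb I\{\underline X=2^i\}$. Note that $\mathbb EX_J=\sum_{i\in J}y_i/\sigma_i$. Call $X$ *acceptable* if $\Psi(X)\le1$.

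**Step 1: an acceptable $X$ has $y(I_j)\le2$ for all $j$.** Otherwise, with $i=\min I_j$, we have $\mathbb EX_{I_j}>1/\sigma_i=2^ip_i$. By (D) and (11), $\Psi(X)\ge2^i\varphi(p)>1$ for some $p>p_i$, a contradiction.

**Step 2: parts of small weight.** For every $J$ and $B\ge2$,

$$\Psi(X_J)\le1+\log_BL+By(J).\tag{12}$$

To see this, split $J$ into at most $1+\log_BL$ classes, on each of which $\sigma$ varies by a factor of at most $B$. If a class $J'$ has largest index $i$, then $X_{J'}\le2^i$ and $\mathbb EX_{J'}\le By(J')2^ip_i$. Applying (U) to $X_{J'}/(1+By(J'))$ gives $\Psi(X_{J'})\le1+By(J')$. Now use subadditivity.

**Step 3: covered parts.** A *selection* $S$ is a set with at most one index from each group. It *covers* $i'$ if it contains some $i\ge i'$ in the group of $i'$. Let $Z_S$ equal $2^i$ with probability $p_i$ for each $i\in S$, and $0$ otherwise.

Suppose $y(I_j)\le2M$ for all $j$, and let $J$ be the set covered by $S$. In the group of $i\in S$, the covered part of $\underline X$ is at most $2^i$ and has mean at most $4M2^ip_i$. Apply (U) to these parts divided by $4M$, and sum over groups. This gives $\mathbb Eg(X_J/(4M))\le\mathbb Eg(Z_S)$, so

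$$\Psi(X_J)\le4M\,\Psi(Z_S).\tag{13}$$

**Step 4: one random selection nearly covers every acceptable variable.** Let $k=\lceil d^{1/3}\rceil$, and call $S$ *cheap* if $\Psi(Z_S)\le2k^2$.

For acceptable $X$, let $S(X)$ contain the largest index $i$ of each group for which the indices $i'\ge i$ in that group have total weight at least $1/k$, if there is one. In each group, $S(X)$ leaves weight less than $1/k$ uncovered. For $i\in S(X)$, the part of $2k\underline X$ on those indices $i'\ge i$ has mean at least $2^ip_i$. Summing (D) over groups gives $\Psi(Z_{S(X)})\le\Psi(2k\underline X)\le2k$.

Take any finitely supported distribution over acceptable laws, and draw laws $X_0,\dots,X_k$ independently from it. Let $S$ be the groupwise maximum of $S(X_1),\dots,S(X_k)$. Then $Z_S$ is a sum of $k$ variables, the $l$-th of which is stochastically dominated by $Z_{S(X_l)}$. Hence $S$ is cheap.

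By exchangeability, in a given group $S(X_0)$ covers more than $S$ with probability at most $1/(k+1)$. With Step 1, the expected weight of $X_0$ that $S$ leaves uncovered is at most

$$d\Big(\frac1k+\frac2{k+1}\Big)\le\frac{3d}k.$$

There are finitely many selections, so the minimax theorem gives a single distribution over cheap selections with this guarantee for every acceptable $X$. If $q_i$ is its probability of leaving $i$ uncovered, then $\sum_iq_iy_i\le3d/k$.

**Step 5: the tests.** Set all $f_j(x)=0$ for $x<2r$. For $2^i\le x/r<2^{i+1}$, set

$$f_0(x)=\frac{kq_i}{3dp_i},\qquad f_j(x)=\frac{\mathbb I\{i\in I_j\}}{2p_i}\quad(1\le j\le d).$$

These values are at most $1/p_i=2^i\sigma_i\le L/r$. Steps 1 and 4 give (a).

Under the hypothesis of (b), every group has weight at most $2M$, and some cheap selection leaves weight at most $3Md/k$ uncovered. By (12) and (13),

$$\Psi(\underline X)\le8Mk^2+1+\log_BL+3BMd/k.$$

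Choosing $B=2d^{1/6}$ proves (b). ∎

## D PROOF OF THEOREM 4(ii)

### D.1 UPPER BOUND

Fix the MDP and an integer $m\ge2$. Take $\zeta=m^{-2}$ and $\delta=1/T$, and let $T\to\infty$. Split time into $m$ nearly equal epochs $E_1,\dots,E_m$. For $\theta\in[0,1]$, define

$$g_k(\theta)=\min_{\rho\in\Delta}\frac1{\alpha T}\sum_{t\in E_k}\langle\rho,(\ell_t-\theta)_+\rangle.$$

Each $g_k$ is nonnegative, nonincreasing and $2/(\alpha m)$-Lipschitz.

**Estimation.** Only pairs in the support of $\rho^\circ$ affect $g_k$. On these pairs $\rho_t\ge\zeta\rho^\circ$. By (9), for large $T$ and all $t\ge N$, their probabilities $\mu_t(z)$ exceed a positive constant.

Define $\hat g_k$ by replacing $(\ell_t(z)-\theta)_+$ with $(x_t-\theta)_+\mathbb I\{z_t=z\}/\mu_t(z)$, and by omitting the first and last $N$ rounds of the epoch. For fixed $z$ and $\theta$, the estimation errors are bounded and have zero mean under $\mathbb E_t$. Errors at least $N$ rounds apart are thus uncorrelated, and their sum divided by $T$ has variance $\mathcal O(N/T)$. They are also uniformly Lipschitz in $\theta$. A finite grid argument now shows that

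$$\omega:=\sum_k\sup_\theta|\hat g_k(\theta)-g_k(\theta)|$$

has $\mathbb E\omega=o(1)$, uniformly over loss sequences.

**The rule.** Draw a seed $\beta\in[0,1]$ with density $e^\beta/(e-1)$. Let $\theta_k$ be the smallest minimizer on $[0,1]$ of $J_k(\theta)=\beta\theta+\sum_{l\le k}\hat g_l(\theta)$, so $\theta_0=0$. In epoch $k$, use $u_t(x)=(x-\theta_{k-1})_+$. Since $\hat g_k$ is nonincreasing, $\theta_k\ge\theta_{k-1}$.

**Analysis.** For real $b$, let $V(b)=\min_{\theta\in[0,1]}\{b\theta+\sum_kg_k(\theta)\}$. This function is deterministic, nondecreasing and $1$-Lipschitz, with $V(0)=0$ and $V(1)\le\Psi^*$.

Since $\hat g_k(\theta_k)\le\min J_k-\min J_{k-1}$, we have $\sum_k\hat g_k(\theta_k)\le V(\beta)+\omega$. The thresholds rise by at most $1$ in total, so

$$\sum_kg_k(\theta_{k-1})\le V(\beta)+2\omega+\frac2{\alpha m}.$$

Choose $\theta=\theta_m$ in (1), and apply (4) to each epoch. With probability at least $1-1/T$,

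$$\Psi(\hat F)\le\theta_m+V(\beta)+2\omega+\frac2{\alpha m}+\frac{m\varepsilon}\alpha.$$

Let $\bar V(b)=m\int_{b-1/m}^bV$, so that $V-1/m\le\bar V\le V$. Evaluating the objective defining $V(\beta-1/m)$ at $\theta_m$ gives $V(\beta-1/m)\le V(\beta)+2\omega-\theta_m/m$. In other words, $\theta_m\le\bar V'(\beta)+2m\omega$. By the choice of density,

$$\mathbb E[\bar V(\beta)+\bar V'(\beta)]=\frac{e\bar V(1)-\bar V(0)}{e-1}\le\frac{e\Psi^*+1/m}{e-1}.$$

As $m\varepsilon=1/m+o(1)$, we obtain $\mathbb E\Psi(\hat F)\le\frac e{e-1}\Psi^*+\mathcal O(1/(\alpha m))+o(1)$. Letting $m$ grow slowly enough with $T$ proves the upper bound.

### D.2 LOWER BOUND

Let $M=\log(1/\alpha)\ge1$ and $0<b<1/M$. Let $h$ be the minimum of $1$ and an exponential variable of rate $M$. Use one state and two actions. In rounds $t\le hT$, the first action has loss $b$ and the second has independent $\mathrm{Ber}(\alpha bM)$ losses. All later losses are zero. By Lemma 3,

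$$\mathbb E\Psi^*\le b\,\mathbb E\min\{1,Mh\}+o(1)=b(1-1/e)+o(1).$$

Consider the learner's run when the losses never stop. Let $\sigma T$ be the round in which it plays the first action for the $\lceil\alpha T\rceil$-th time, with $\sigma=\infty$ if it never does. Then $\sigma$ is independent of $h$, and the actual run agrees with this one up to time $hT$.

Apply Lemma 3 conditionally on $h$. The law $\bar F$ has mass $\alpha q$ at $1$, where

$$bM(\min\{h,\sigma\}-\alpha)-o(1)\le q\le1.$$

If $\sigma\le h$, it also has mass at least $\alpha$ at $b$. Hence $\Psi(\bar F)\ge(1-b)(q+b\,\mathbb I\{\sigma\le h\})$.

Given $\sigma$, the expectation of $M\min\{h,\sigma\}+\mathbb I\{\sigma\le h\}$ is $1$ if $\sigma\le1$, and $1-\alpha$ if $\sigma=\infty$. Therefore

$$\mathbb E\Psi(\hat F)\ge b(1-b)(1-\alpha-\alpha M)-o(1).$$

Comparing the two expectations and letting $b\to0$ completes the proof. ∎
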